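\documentclass[a4paper,11pt,aps,pra,notitlepage,tightenlines]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dn}{\widetilde{D}}
\newcommand{\Hn}{\widetilde{H}}
\newcommand{\Qn}{\widetilde{Q}}

\begin{document}

\title{\LARGE On quantum R\'enyi entropies: short proofs of data-processing and duality}
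\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The use of sandwiched R\'enyi entropies in quantum information theory rests on three properties: data-processing for orders $\alpha\geq\frac12$, monotonicity in $\alpha$, and a duality relation for the conditional entropy. We give a short and self-contained proof of all three, for finite-dimensional systems and completely positive trace-preserving maps, with no assumption on ranks. Data-processing follows by evaluating an operator inequality of Lin, Kim and Hsieh on a single purification. Duality follows from a change of variables and a comparison along a line segment. The argument does not invoke Lieb's concavity theorem, operator convexity, complex interpolation, many-copy limits or a minimax theorem. It needs three known matrix inequalities, each of which we prove in a few lines.
\end{abstract}

\maketitle

\section{Introduction}

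R\'enyi entropies interpolate between the Shannon entropy and the entropies that govern one-shot problems. M\"uller-Lennert, Dupuis, Szehr, Fehr and Tomamichel~\cite{mdsft}, and independently Wilde, Winter and Yang~\cite{wwy}, introduced a quantum version $\Dn_\alpha(\rho\|\sigma)$ of the R\'enyi divergence, now called the sandwiched divergence. It gives rise to a conditional entropy $\Hn_\alpha(A|B)_\rho$. The main results of~\cite{mdsft}, Theorems 6, 7 and 10 there, are the following properties in finite dimensions.

\begin{itemize}
\item \emph{Data-processing}: No quantum channel increases $\Dn_\alpha$. This was proved for $\alpha\in(1,2]$ in~\cite{mdsft,wwy}, for $\alpha>1$ by Beigi~\cite{beigi}, and for $\alpha\geq\frac12$ by Frank and Lieb~\cite{fl}.
\item \emph{Monotonicity in $\alpha$}: $\Dn_\alpha(\rho\|\sigma)$ is a non-decreasing function of the order.
\item \emph{Duality}: $\Hn_\alpha(A|B)_\rho+\Hn_\beta(A|C)_\rho=0$ if $\rho_{ABC}$ is a pure state and $\frac1\alpha+\frac1\beta=2$.
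\end{itemize}

We prove all three, with data-processing in the full range $\alpha\geq\frac12$. Two observations make the proof short.

The first is that a purification of $\rho_{AB}$ also purifies $\rho_A$. If the same vector is used before and after a partial trace, then the two divergences are expressed through operators on the same space, and these operators can be compared directly. No map between two representations has to be constructed, and $\rho$ is never inverted.

The second is that the optimization defining the conditional entropy is easier in the variable $P=\sigma^{(1-\alpha)/\alpha}$ than in $\sigma$. For $\frac12\leq\alpha<1$ this variable still ranges over a convex set, and it enters the problem linearly. An optimizer for the dual entropy can then be written down from an optimizer for the primal one, up to a regularization.

\paragraph*{Related work:}
Table~\ref{tb:overview} lists the tools used by earlier proofs. The closest proof of data-processing, and the simplest we know for the full range, is Wilde's~\cite{wilde}, which adapts a method of Petz~\cite{petz}; see also Li~\cite{li}. It starts from the same variational formula as ours. It then builds an isometry from the Petz recovery map, applies the operator Jensen inequality to an operator convex function, and distinguishes three cases according to whether $\rho_{AB}$ and $\rho_A$ are invertible. We replace these steps by one completed square and the monotonicity of matrix powers.

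The operator inequality that allows this, together with its powers, is due to Lin, Kim and Hsieh~\cite[Lem.~1 and Thm.~3]{lkh}, who deduced strong subadditivity from it. Carlen and Loss~\cite{cl} gave an elementary proof of it, and van Luijk, Stottmeister and Wilming~\cite{lsw} identified it with the monotonicity of Connes' spatial derivative. Spatial derivatives were applied to $\Dn_\alpha$, in combination with interpolation, by Berta, Scholz and Tomamichel~\cite{bst}.

The proofs of duality in~\cite{mdsft,beigi} use Sion's minimax theorem~\cite{sion}, whose hypotheses come from the operator concavity of $t^s$ and the operator convexity of $t^{-s}$ for $0<s<1$. Recent generalizations~\cite{rgt,bgr} also go through a minimax theorem. We need none of these three results. The comparison along a segment that takes their place is the usual first-order optimality argument of convex analysis. Optimality conditions for this problem were studied by Hayashi and Tomamichel~\cite{ht} and by Cheng and Tomamichel~\cite[Lem.~6]{ct}, and the map $\Lambda$ of Section~\ref{sec:proof-dual} appears, together with Sion's theorem, in~\cite{cht}.

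Our contribution is thus the two derivations in Sections~\ref{sec:proof-dp} and~\ref{sec:proof-dual}, which to our knowledge have not appeared before. The lemmas are known. For monotonicity in $\alpha$ we claim no new idea: we follow~\cite{mdsft}, with the classical power-mean inequality in place of a derivative computation.

\paragraph*{Outline:}
Section~\ref{sec:means} gives the definitions and expresses the divergence through power means. The theorems are stated in Section~\ref{sec:overview}, and Section~\ref{sec:proofs} contains the proofs.

\begin{table}
\begin{center}
\begin{footnotesize}
\begin{tabular}{|l|l|l|}
\hline
Property & Proof & Tools besides H\"older-type inequalities\\ \hline
Data-processing & \cite{mdsft}, $1<\alpha\leq2$ & jointly convex operator functions, unitary averaging\\
 & \cite{fl}, $\alpha\geq\frac12$ & Lieb-type concavity theorems, unitary averaging\\
 & \cite{beigi}, $\alpha>1$ & Riesz--Thorin interpolation\\
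 & \cite{mo}, $\alpha>1$; see also \cite{book} & pinching, many-copy limit\\
 & \cite{wilde}, $\alpha\geq\frac12$ & Petz map, operator Jensen, operator convexity\\
 & here, $\alpha\geq\frac12$ & a completed square, monotonicity of powers\\ \hline
Duality & \cite{mdsft,beigi} & operator concavity and convexity, Sion's theorem\\
 & here & comparison along a segment\\ \hline
\end{tabular}
\end{footnotesize}
\end{center}
\caption{Ingredients of proofs of data-processing and duality.}
\label{tb:overview}
\end{table}

\section{A Power-Mean Approach to Quantum R\'enyi Entropies}
\label{sec:means}

All Hilbert spaces are finite-dimensional. Powers of positive semi-definite operators are taken on the support, $\sigma\gg\rho$ means $\ker\sigma\subseteq\ker\rho$, and $X+\eps$ stands for $X+\eps\,\id$. We write $\cD_R$ for the set of \emph{strictly positive} operators of unit trace on a system $R$. For $X\geq0$ and $p>0$ we set $\|X\|_p:=(\tr[X^p])^{1/p}$. To an order $\alpha\in(0,1)\cup(1,\infty)$ we always attach the exponent
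\[
 s:=\frac{1-\alpha}{\alpha}\,.
\]
It decreases with $\alpha$, and $|s|\leq1$ exactly when $\alpha\geq\frac12$.

\begin{defi}[Quantum R\'enyi Divergence~\cite{mdsft,wwy}]
For $\rho,\sigma\geq0$ with $\rho\neq0$, let
\[
 \Qn_\alpha(\rho\|\sigma):=\tr\big[(\sigma^{s/2}\rho\,\sigma^{s/2})^\alpha\big]
 \qquad\text{and}\qquad
 \Dn_\alpha(\rho\|\sigma):=\frac1{\alpha-1}\log\frac{\Qn_\alpha(\rho\|\sigma)}{\tr[\rho]}\,,
\]
where $\log0=-\infty$. If $\alpha>1$ and $\sigma\not\gg\rho$, both quantities are instead set to $\infty$.
\end{defi}

\begin{defi}[Quantum Conditional R\'enyi Entropy~\cite{mdsft}]\label{df:cond}
For a state $\rho_{AB}$, let
\[
 \Hn_\alpha(A|B)_\rho:=\sup_{\sigma_B}\,-\Dn_\alpha(\rho_{AB}\|\id_A\otimes\sigma_B)\,,
\]
where $\sigma_B\geq0$ and $0<\tr[\sigma_B]\leq1$.
\end{defi}

Given a unit vector $\ket\varphi$ and an operator $\Delta>0$, consider
\[
 M_s(\Delta):=\bra\varphi\Delta^s\ket\varphi^{1/s}.
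\]
This is the ordinary power mean of the eigenvalues of $\Delta$, weighted by their probabilities in the state $\ket\varphi$. The divergence is an optimized mean of this kind. The formula goes back to~\cite{mdsft} (see also~\cite{bst,wilde}), and we prove it in Section~\ref{sec:prelim}.

\begin{prop}\label{pr:mean}
Let $\ket\varphi$ be any unit vector on $SR$, let $\rho$ be its marginal on $S$, and let $\sigma>0$ act on $S$. Then, for $\alpha\in(0,1)\cup(1,\infty)$,
\begin{align}
 \exp\big(-s\Dn_\alpha(\rho\|\sigma)\big)&=\big\|\tr_S\big[(\sigma^s\otimes\id_R)\proj\varphi\big]\big\|_\alpha\,,\label{eq:norm}\\
 \exp\big(-\Dn_\alpha(\rho\|\sigma)\big)&=\inf_{\tau\in\cD_R}M_s(\sigma\otimes\tau^{-1})\,.\label{eq:mean}
\end{align}
If $\alpha<1$, then \eqref{eq:norm} holds for all $\sigma\geq0$.
\end{prop}

\section{Overview of Results}
\label{sec:overview}

\subsection{Joint Convexity/Concavity and Data-Processing}

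The mean $M_s(\Delta)$ is non-decreasing in $\Delta$ when $|s|\leq1$. This accounts for the range of orders in the first theorem.

\begin{thm}[Data-Processing]\label{thm:dp}
Let $\alpha\in[\frac12,1)\cup(1,\infty)$, let $\rho,\sigma\geq0$ with $\rho\neq0$, and let $\cE$ be completely positive and trace-preserving. Then
\[
 \Dn_\alpha(\rho\|\sigma)\geq\Dn_\alpha\big(\cE(\rho)\|\cE(\sigma)\big)\,.
\]
Moreover, $\Qn_\alpha$ is jointly convex for $\alpha>1$ and jointly concave for $\alpha\in[\frac12,1)$.
\end{thm}

For normalized $\rho$ we have $\Qn_\alpha=\exp((\alpha-1)\Dn_\alpha)$, which is the form in which joint convexity appears in~\cite{mdsft}. The proof is in Section~\ref{sec:proof-dp}. It uses complete positivity, so it does not give the extension to positive maps that interpolation provides~\cite{mhr}.

\subsection{Monotonicity in $\alpha$}

The mean $M_s(\Delta)$ is also non-decreasing in $s$, which gives the second theorem (Section~\ref{sec:proof-mono}).

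\begin{thm}[Monotonicity]\label{thm:mono}
For $\rho,\sigma\geq0$ with $\rho\neq0$, the function $\alpha\mapsto\Dn_\alpha(\rho\|\sigma)$ is non-decreasing on $(0,1)\cup(1,\infty)$.
\end{thm}

\subsection{Duality Relation}

The condition $\frac1\alpha+\frac1\beta=2$ says that the exponent attached to $\beta$ is $-s$. Passing from $\alpha$ to $\beta$ therefore exchanges the roles of $\sigma$ and $\tau$ in~\eqref{eq:mean}.

\begin{thm}[Duality]\label{thm:dual}
Let $\rho_{ABC}$ be a normalized pure state, and let $\alpha,\beta\in(\frac12,1)\cup(1,\infty)$ satisfy $\frac1\alpha+\frac1\beta=2$. Then $\Hn_\alpha(A|B)_\rho=-\Hn_\beta(A|C)_\rho$.
\end{thm}

The proof, in Section~\ref{sec:proof-dual}, depends only on the preliminaries.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}
\label{sec:prelim}

Beyond basic linear algebra and the scalar Jensen and power-mean inequalities, we take for granted only the Stinespring dilation: every completely positive trace-preserving map has the form $X\mapsto\tr_B[VXV^\dagger]$ for an isometry $V$.

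Three facts can be read off the definition.
\begin{enumerate}
\item[(a)] $\Dn_\alpha(c\rho\|c'\sigma)=\Dn_\alpha(\rho\|\sigma)+\log(c/c')$ for $c,c'>0$.
\item[(b)] $\Dn_\alpha(V\rho V^\dagger\|V\sigma V^\dagger)=\Dn_\alpha(\rho\|\sigma)$ for every isometry $V$.
\item[(c)] If $\alpha<1$ or $\sigma\gg\rho$, then $\Dn_\alpha(\rho\|\sigma+\eps)\to\Dn_\alpha(\rho\|\sigma)$ as $\eps\searrow0$.
\end{enumerate}
For (c), note that $\sigma\mapsto\sigma^{s/2}$ is continuous when $\alpha<1$, and that both sides can be computed on the support of $\sigma$ when $\sigma\gg\rho$. By (a) and (c), the supremum in Definition~\ref{df:cond} is unchanged if it is restricted to $\cD_B$.

The first lemma is H\"older's inequality and its reverse.

\begin{lem}\label{lm:holder}
Let $X\geq0$ act on $R$. Then
\[
 \|X\|_\alpha=\inf_{\tau\in\cD_R}\tr[X\tau^{-s}]\quad\text{if }\alpha<1,
 \qquad
 \|X\|_\alpha=\sup_{\tau\in\cD_R}\tr[X\tau^{-s}]\quad\text{if }\alpha>1.
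\]
If $X>0$, the optimum is attained at $\tau(X):=X^\alpha/\tr[X^\alpha]$.
\end{lem}

\begin{proof}
We may assume $\|X\|_\alpha=1$. Write $X=\sum_ix_i\proj{e_i}$ and $\tau=\sum_jt_j\proj{f_j}$ in orthonormal eigenbases, and put $w_{ij}:=|\langle e_i|f_j\rangle|^2\,t_j$ and $r_{ij}:=x_i^\alpha/t_j$. Then
\[
 \sum_{i,j}w_{ij}=1,\qquad\sum_{i,j}w_{ij}r_{ij}=1,\qquad\sum_{i,j}w_{ij}r_{ij}^{1/\alpha}=\tr[X\tau^{-s}]\,.
\]
By Jensen's inequality the last sum is at least $1$ if $\alpha<1$ and at most $1$ if $\alpha>1$. It equals $1$ at $\tau=\tau(X)$ when $X>0$, and in general it tends to $1$ along $\tau=\tau(X+\eps)$ as $\eps\searrow0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:mean}]
The vector $(\sigma^{s/2}\otimes\id_R)\ket\varphi$ has the marginals $\sigma^{s/2}\rho\,\sigma^{s/2}$ and $X:=\tr_S[(\sigma^s\otimes\id_R)\proj\varphi]$. These have the same non-zero eigenvalues, which gives~\eqref{eq:norm}. Now apply Lemma~\ref{lm:holder}, noting that $\tr[X\tau^{-s}]=\bra\varphi(\sigma\otimes\tau^{-1})^s\ket\varphi$, and raise to the power $1/s$. For $\alpha>1$ this power is negative and turns the supremum into an infimum, so~\eqref{eq:mean} follows in both cases.
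\end{proof}

\subsection{Joint Convexity and Data-Processing}
\label{sec:proof-dp}

We start with the inequality of Lin, Kim and Hsieh~\cite{lkh}.

\begin{lem}\label{lm:lkh}
Let $\sigma_{AB}\geq0$ and $\tau_{BC}>0$ have marginals $\sigma_A$ and $\tau_C$. Then
\[
 \sigma_{AB}\otimes\tau_C^{-1}\leq\sigma_A\otimes\tau_{BC}^{-1}\,.
\]
\end{lem}

\begin{proof}
Both sides are linear in $\sigma_{AB}$, so we may take $\sigma_{AB}=\proj v$. Expand $\ket v=\sum_i\ket{v_i}_A\ket i_B$ in an orthonormal basis of $B$, so that $\sigma_A=\sum_i\proj{v_i}$. Given a vector $\ket x$ on $ABC$, define
\[
 \ket{x_i}_{BC}:=\bra{v_i}_A\ket x,\qquad
 \ket y_C:=\bra v_{AB}\ket x=\sum_i\bra i_B\ket{x_i},\qquad
 \ket{z_i}_{BC}:=\ket i\otimes\tau_C^{-1}\ket y\,.
\]
The sums $\sum_i\langle z_i|x_i\rangle$ and $\sum_i\bra{z_i}\tau_{BC}\ket{z_i}$ both equal $\bra y\tau_C^{-1}\ket y$. Hence
\begin{align*}
 0\leq\sum_i\big\|\tau_{BC}^{-1/2}\ket{x_i}-\tau_{BC}^{1/2}\ket{z_i}\big\|^2
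 &=\sum_i\bra{x_i}\tau_{BC}^{-1}\ket{x_i}-\bra y\tau_C^{-1}\ket y\\
 &=\bra x\big(\sigma_A\otimes\tau_{BC}^{-1}-\sigma_{AB}\otimes\tau_C^{-1}\big)\ket x\,.\qedhere
\end{align*}
\end{proof}

The next lemma is the L\"owner--Heinz inequality, with Pedersen's proof~\cite{pedersen}.

\begin{lem}\label{lm:lh}
Let $0<X\leq Y$. Then $X^t\leq Y^t$ and $Y^{-t}\leq X^{-t}$ for $t\in[0,1]$. In particular, $M_s(X)\leq M_s(Y)$ for $0<|s|\leq1$.
\end{lem}

\begin{proof}
Put $Z_t:=X^{t/2}Y^{-t/2}$. The two inequalities read $Z_t^\dagger Z_t\leq\id$ and $Z_tZ_t^\dagger\leq\id$, so each says that the operator norm $\|Z_t\|$ is at most $1$. This holds for $t=0$ and $t=1$. If $m=\frac{t+u}2$, then $Z_m^\dagger Z_m=Y^{-m/2}X^mY^{-m/2}$ is similar to $Y^{-t/2}X^mY^{-u/2}=Z_t^\dagger Z_u$. Its largest eigenvalue $\|Z_m\|^2$ is therefore at most $\|Z_t\|\,\|Z_u\|$. Thus $\|Z_t\|\leq1$ for all dyadic $t\in[0,1]$, and by continuity for all $t\in[0,1]$.
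\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
By the Stinespring dilation, (a) and (b), it suffices to show $\Dn_\alpha(\rho_{AB}\|\sigma_{AB})\geq\Dn_\alpha(\rho_A\|\sigma_A)$ for normalized $\rho_{AB}$.

Suppose that $\sigma_{AB}>0$, and let $\ket\varphi_{ABC}$ purify $\rho_{AB}$. For every $\tau_{BC}\in\cD_{BC}$ we have $\tau_C\in\cD_C$. So~\eqref{eq:mean}, followed by Lemmas~\ref{lm:lkh} and~\ref{lm:lh}, gives
\[
 \exp\big(-\Dn_\alpha(\rho_{AB}\|\sigma_{AB})\big)\leq M_s(\sigma_{AB}\otimes\tau_C^{-1})\leq M_s(\sigma_A\otimes\tau_{BC}^{-1})\,.
\]
The same vector purifies $\rho_A$, with purifying system $BC$. By~\eqref{eq:mean} again, the infimum of the right-hand side over $\tau_{BC}$ is $\exp(-\Dn_\alpha(\rho_A\|\sigma_A))$, as required.

Now let $\sigma_{AB}$ be singular. If $\alpha>1$, we may assume $\sigma_{AB}\gg\rho_{AB}$, since otherwise the claim is trivial; then also $\sigma_A\gg\rho_A$. Apply the result to $\sigma_{AB}+\eps$, whose marginal is $\sigma_A+\eps\dim B$, and use (c) on both sides.

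Finally, $\Qn_\alpha$ is additive over direct sums and jointly homogeneous of degree one. So, for $\lambda\in(0,1)$,
\[
 \Qn_\alpha\big(\lambda\rho_1\oplus(1-\lambda)\rho_2\,\big\|\,\lambda\sigma_1\oplus(1-\lambda)\sigma_2\big)
 =\lambda\Qn_\alpha(\rho_1\|\sigma_1)+(1-\lambda)\Qn_\alpha(\rho_2\|\sigma_2)\,.
\]
Tracing out the block index replaces $\oplus$ by $+$. By data-processing, this cannot increase $\Qn_\alpha$ if $\alpha>1$ and cannot decrease it if $\alpha\in[\frac12,1)$.
\end{proof}

\subsection{Monotonicity in $\alpha$}
\label{sec:proof-mono}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Let $\alpha<\alpha'$, with exponents $s>s'$. If $\alpha'>1$ and $\sigma\not\gg\rho$, then $\Dn_{\alpha'}(\rho\|\sigma)=\infty$. Otherwise (a) and (c) let us assume $\tr[\rho]=1$ and $\sigma>0$. The power-mean inequality for positive numbers gives $M_{s'}(\sigma\otimes\tau^{-1})\leq M_s(\sigma\otimes\tau^{-1})$ for every $\tau$, and the claim follows from~\eqref{eq:mean}.
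\end{proof}

\subsection{Duality of the Conditional R\'enyi Entropy}
\label{sec:proof-dual}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
By symmetry we may assume $\alpha<1<\beta$. Then $s\in(0,1)$, and the exponent of $\beta$ is $-s$. For operators $P$ on $B$ and $T$ on $C$, put
\[
 \Lambda(P):=\tr_{AB}[P\rho_{ABC}]\qquad\text{and}\qquad\Lambda^\dagger(T):=\tr_{AC}[T\rho_{ABC}]\,,
\]
with identity factors omitted. These are positive linear maps, and $\tr[\Lambda(P)T]=\tr[P\Lambda^\dagger(T)]$. The set
\[
 \cK:=\{\sigma_B^s:\sigma_B\geq0,\ \tr[\sigma_B]\leq1\}=\{P\geq0:\|P\|_{1/s}\leq1\}
\]
is compact. It is also convex, because $1/s>1$ and Lemma~\ref{lm:holder} writes $\|P\|_{1/s}$ as a supremum of linear functions of $P$. Hence $\cX:=\Lambda(\cK)$ is a compact convex set of positive semi-definite operators on $C$. By~\eqref{eq:norm},
\begin{align*}
 a&:=\exp\big(s\Hn_\alpha(A|B)_\rho\big)=\max_{X\in\cX}\|X\|_\alpha\,,\\
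 b&:=\exp\big(-s\Hn_\beta(A|C)_\rho\big)=\inf_{\tau\in\cD_C}\big\|\Lambda^\dagger(\tau^{-s})\big\|_\beta
 =\inf_{\tau\in\cD_C}\max_{X\in\cX}\tr[X\tau^{-s}]\,.
\end{align*}
The last step uses Lemma~\ref{lm:holder} at order $\beta$, which by scaling and continuity says that $\|Y\|_\beta=\max_{P\in\cK}\tr[PY]$ for $Y\geq0$. We must show $a=b$, and Lemma~\ref{lm:holder} at order $\alpha$ gives $a\leq b$ at once.

For the converse, fix $\eps>0$ and let $X_0$ maximize $\|\cdot\|_\alpha$ on the set $\cX+\eps$, whose elements are strictly positive. Given any $X_1\in\cX+\eps$, put $X_t:=(1-t)X_0+tX_1$ and $\tau_t:=\tau(X_t)$. For $t\in(0,1)$, maximality and Lemma~\ref{lm:holder} yield
\begin{align*}
 \|X_0\|_\alpha\geq\|X_t\|_\alpha&=(1-t)\tr[X_0\tau_t^{-s}]+t\tr[X_1\tau_t^{-s}]\\
 &\geq(1-t)\|X_0\|_\alpha+t\tr[X_1\tau_t^{-s}]\,.
\end{align*}
Thus $\tr[X_1\tau_t^{-s}]\leq\|X_0\|_\alpha$, and letting $t\searrow0$ gives $\tr[X_1\tau_0^{-s}]\leq\|X_0\|_\alpha$. Since $\tau_0$ does not depend on $X_1$,
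\[
 b\leq\max_{X\in\cX}\tr[(X+\eps)\tau_0^{-s}]\leq\|X_0\|_\alpha=\max_{X\in\cX}\|X+\eps\|_\alpha\,.
\]
As $\eps\searrow0$, the right-hand side tends to $a$ by uniform continuity.
\end{proof}

\end{document}
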